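\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[The sharp order of the smoothness exponent]
{The sharp order of the smoothness exponent for Bellman equations
with rough main coefficients depending only on time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider parabolic difference Bellman equations in $\bR^{d}$ whose
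main coefficients are arbitrary bounded functions of time alone. For
$C^{1,1}$ data and under weak nondegeneracy, the second differences of
solutions are $O((h+\sqrt\tau)^{\kappa/d-1})$, where $h,\tau$ are the
mesh sizes and $\kappa>0$ is an absolute constant. For $d\geq5$,
uniformly nondegenerate examples show that $\kappa/d$ cannot be
replaced with any number greater than $2/(d-2)$. The same two bounds
hold for the best ellipticity-independent H\"older exponent of the
gradient for the corresponding uniformly parabolic differential
equations.
\end{abstract}

\maketitle

\section{Introduction}

We study how smooth in $x\in\bR^{d}$ the solutions of parabolic
Bellman equations must be when the main coefficients depend only on
time and no regularity of this dependence is assumed. Difference and
differential equations are treated together. We show that the best
H\"older exponent of the gradient that serves for all ellipticity
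constants has order $1/d$. It is at least $10^{-9}/d$ and, for
$d\geq5$, at most $2/(d-2)$.

The question comes from Krylov's paper \cite{Kr07}, where the
coefficients may depend on time in an arbitrary way. The bound for
the first differences in Theorem 2.5 there is not affected by this.
The bounds for the second differences in Theorems 2.12 and 2.14, the
latter of which extends a result of \cite{DK}, contain the time
difference of the solution on the right. Remarks 2.6 and 2.13 of
\cite{Kr07} explain how to eliminate this term if the data are
Lipschitz continuous in time. Without that assumption, the estimate
of the first differences gives only the bound $O(h^{-1})$ for the
second ones. We prove that the term cannot be omitted if $d\geq5$.
We also prove, for equations without drift and discount, that the
bound $O(h^{-1})$ can be improved by a power of $h$ whose exponent
has order $1/d$, and in general by no more.

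For uniformly parabolic differential Bellman equations with
coefficients regular in time, the theorem of Evans \cite{Ev} and
Krylov \cite{Kr82} gives H\"older continuous second derivatives.
Recent limitations on smoothness beyond that level are given in
\cite{FR}. The Sobolev theory of Dong, Krylov, and Li \cite{DKL}
needs small mean oscillation in time as well as in space, and these
authors single out the case of mere measurability in time as an open
problem. For that case, the best published estimate known to us is
the $C^{1+\gamma}$ estimate of \cite{Kr14}. It does not use
convexity, and its exponent, which comes from the Krylov--Safonov
theorem, depends on the ellipticity constant. The singular solutions
of Nadirashvili and Vl\u{a}du\c{t} \cite{NV} solve nonconvex
equations.

Our estimate is obtained by maximizing the determinant of the
covariance of a measure on the slopes of a convex solution. The
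first variation we use is a penalized version of the one behind
John's ellipsoid \cite{Jo} and the Kiefer--Wolfowitz theorem
\cite{KW}. It is combined with the principle that a convex solution
cannot stay close to an angle, which was used by Daskalopoulos and
Savin \cite{DS} for parabolic Monge--Amp\`ere equations.

In the examples we prescribe a function and then read off an equation
from its Hessian map. This idea comes from the construction of
singular solutions, as in \cite{NV}. We use it to steer a solution
that is close to a cubic form, which can be done by convex operators
if they may change in time. A strongly anisotropic change of scale
then produces growth of the second derivatives.

\section{Setting and main results}

Let $d_{1}\geq d\geq1$ be integers, $\delta\in(0,1]$, and $A$ a
finite or countable set. Let $\ell_{1},...,\ell_{d_{1}}\in\bR^{d}$,
and let real-valued functions $a_{k}^{\alpha}(t)$,
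$f^{\alpha}(t,x)$, $g(x)$ be given for $k=1,...,d_{1}$,
$\alpha\in A$, $t\in\bR$, $x\in\bR^{d}$. Take $h,\tau\in(0,1]$ such
that $1/\tau$ is an integer and set
$$
\delta_{\tau}u(t,x)=\frac{u(t+\tau,x)-u(t,x)}{\tau},\quad
\Delta_{h,l}u(x)=\frac{u(x+hl)-2u(x)+u(x-hl)}{h^{2}},
$$
$$
L_{h}^{\alpha}=\sum_{k}a^{\alpha}_{k}(t)\Delta_{h,\ell_{k}},\qquad
\kappa=10^{-9}.
$$
We consider the problem
\begin{equation}\label{eq}
\delta_{\tau}u+\sup_{\alpha\in A}[L^{\alpha}_{h}u+f^{\alpha}]=0
\quad\text{in }\{0,\tau,...,1-\tau\}\times\bR^{d},
\qquad u(1,\cdot)=g.
\end{equation}

\begin{assumption}\label{as1}
The vectors $\ell_{1},...,\ell_{d}$ are the basis vectors
$e_{1},...,e_{d}$, and for all $k,\alpha,t$
$$
|\ell_{k}|\leq\delta^{-1},\quad 0\leq a^{\alpha}_{k}(t)\leq\delta^{-1},
\quad\sup_{\beta\in A}a^{\beta}_{k}(t)\geq\delta .
$$
\end{assumption}

The last inequality is the weak nondegeneracy condition of
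\cite{Kr07}. It allows every $L^{\alpha}_{h}$ to be degenerate.

\begin{assumption}\label{as2}
The functions $g$ and $f^{\alpha}(t,\cdot)$ are of class $C^{1,1}$.
Their absolute values and the operator norms of their Hessians in $x$
do not exceed $1$.
\end{assumption}

Under these assumptions \eqref{eq} has a unique bounded solution $u$
(see Section \ref{sec tools}).

\begin{theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2} there is a constant
$N=N(d,d_{1},\delta)$ such that for all $k,t,x$
$$
|\Delta_{h,\ell_{k}}u(t,x)|\leq N(h+\sqrt\tau)^{\kappa/d-1}.
$$
\end{theorem}

\begin{theorem}\label{th2}
Let $d\geq5$ and $2/(d-2)<\gamma<1$. There exist $d_{1}$, $\delta$,
vectors $\ell_{k}\in\bZ^{d}$, a finite set $A$, and
$g\in C_{0}^{\infty}(\bR^{d})$ with the following property. Whenever
$h+\sqrt\tau$ is small enough, one can find functions
$a_{k}^{\alpha}(t)\geq\delta$ and $f^{\alpha}(t)$, depending on $h$
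and $\tau$, such that Assumptions \ref{as1} and \ref{as2} hold and
$$
\Delta_{h,\ell_{1}}u(t,x)\geq(h+\sqrt\tau)^{\gamma-1}
$$
for some $t$ and some $x\in h\bZ^{d}$.
\end{theorem}

\begin{remark}
These examples satisfy the hypotheses of Theorem 2.14 of \cite{Kr07}
with $r^{\alpha}=1$, $b^{\alpha}_{k}=c^{\alpha}=0$, $m=1$, uniformly
in $h$ and $\tau$. The solution and its first differences in $x$ are
uniformly bounded, and its second differences tend to zero as
$|x|\to\infty$. Hence, in a large box starting at the time $t$ from
Theorem \ref{th2}, all terms of the quantity $R_{0}$ of \cite{Kr07}
stay bounded except the one with the time difference. That term is
therefore indispensable.
\end{remark}

We now turn to differential equations. Let $\bS$ be the space of
symmetric $d\times d$ matrices,
$\bS_{\delta}=\{a\in\bS:\delta I\leq a\leq\delta^{-1}I\}$,
$B_{r}=\{|x|<r\}$, and $C_{r}=(0,r^{2})\times B_{r}$. For measurable
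$\bS_{\delta}$-valued functions $a^{\alpha}(t)$ consider the equation
\begin{equation}\label{pde}
\partial_{t}u+\sup_{\alpha\in A}\tr(a^{\alpha}(t)D^{2}u)=0 .
\end{equation}

\begin{theorem}\label{th3}
Let $u\in W^{1,2}_{d+1}(C_{2})\cap C(\bar C_{2})$ satisfy
\eqref{pde} in $C_{2}$ (a.e.). Then for $(t,x),(t,y)\in C_{1}$
$$
|Du(t,x)-Du(t,y)|\leq N(d,\delta)|x-y|^{\kappa/d}\sup_{C_{2}}|u|.
$$
\end{theorem}

\begin{theorem}\label{th4}
Let $d\geq5$ and $2/(d-2)<\gamma<1$. There exist $\delta$, a finite
set $A$, $\bS_{\delta}$-valued functions $a^{\alpha}(t)$, and a
solution $u$ of \eqref{pde} in $(0,1]\times\bR^{d}$ such that

(i) $u-|x|^{2}$ is bounded and
$u(1,\cdot)-|x|^{2}\in C_{0}^{\infty}(\bR^{d})$;

(ii) for each $\varepsilon>0$, on the set $\{t\geq\varepsilon\}$ the
$a^{\alpha}$ are piecewise constant and $\partial_{t}u$, $D^{2}u$ are
bounded;

(iii) $\limsup_{t\downarrow0}[Du(t,\cdot)]_{C^{\gamma}(B_{r})}=\infty$
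for every $r>0$.
\end{theorem}

Let $\gamma_{d}$ be the supremum of the exponents in $(0,1]$ that can
replace $\kappa/d$ in Theorem \ref{th3} for every $\delta$. Shifts in
time and a dilation of the function from Theorem \ref{th4} show that
$$
\frac{\kappa}{d}\leq\gamma_{d}\leq\frac{2}{d-2},\qquad d\geq5 .
$$
The same bounds hold for the best exponent in Theorem \ref{th1}.

\begin{remark}
By the parabolic embedding theorem, the function from Theorem
\ref{th4} has $D^{2}u\notin L_{p}(C_{1})$ for $p>(d+2)/(1-\gamma)$.
Thus, for $d\geq5$ and $p>(d^{2}-4)/(d-4)$, the $W^{1,2}_{p}$
estimates of \cite{DKL} do not extend to coefficients that are only
measurable in time.
\end{remark}

Theorems \ref{th1} and \ref{th3} are proved in Section \ref{sec est}.
Theorems \ref{th2} and \ref{th4} are proved in Section \ref{sec ex}
by means of the lemmas of Section \ref{sec steer}.

\section{Some technical tools}\label{sec tools}

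For $M\in\bS$ and functions $w$ set
$$
F(M,t)=\sup_{\alpha}\sum_{k}a^{\alpha}_{k}(t)(M\ell_{k},\ell_{k}),
\qquad F_{h}[w]=\sup_{\alpha}L^{\alpha}_{h}w .
$$
The function $F$ is monotone, subadditive, and positively homogeneous
in $M$. We have $F_{h}[w]=F(D^{2}w,t)$ if $w$ is quadratic in $x$.
For $M\geq0$, Assumption \ref{as1} gives
\begin{equation}\label{ell}
\frac{\delta}{d}\tr M\leq\delta\max_{k}(M\ell_{k},\ell_{k})
\leq F(M,t)\leq d_{1}\delta^{-3}\tr M .
\end{equation}

Equation \eqref{eq} says that $u(t,\cdot)$ is a fixed point of the map
\begin{equation}\label{fix}
\phi\to(1+c)^{-1}\Big(u(t+\tau,\cdot)
+\sup_{\alpha}[(c+\tau L^{\alpha}_{h})\phi+\tau f^{\alpha}]\Big).
\end{equation}
For large $c$, the function $(c+\tau L^{\alpha}_{h})\phi$ is a
combination of translates of $\phi$ with nonnegative coefficients
whose sum is $c$. Hence \eqref{fix} is a monotone contraction in the
sup norm. This gives existence and uniqueness for \eqref{eq}. By
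iterating \eqref{fix} we also see that
\begin{equation}\label{semi}
|u|\leq2,\qquad u(t,x)+(1-t/2)|x|^{2}\quad\text{is convex in }x .
\end{equation}

We use the maximum principle in the following form. Suppose that
$w,w'$ are continuous in $x$ and that
$\delta_{\tau}w+F_{h}[w]\geq\delta_{\tau}w'+F_{h}[w']$ for
$t_{0}\leq t<t_{1}$ and $x$ in a bounded open set $G$. Suppose also
that $w\leq w'$ on $\{t_{1}\}\times G$ and, for $t_{0}\leq t<t_{1}$,
on $\partial G$ and at all points of $G\pm h\ell_{k}$ lying outside
$G$. Then $w\leq w'$ in $G$ for these $t$. This follows by backward
induction in $t$, on looking at a positive maximum of $w-w'$.

The theorem of Motzkin and Wasow \cite{MW} (see also Section 9 of
\cite{Kr07}) is needed in the following form.

\begin{lemma}\label{stencil}
For each $\Lambda\geq1$ there are $\delta>0$ and vectors
$\ell_{1},...,\ell_{d_{1}}\in\bZ^{d}$, starting with
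$e_{1},...,e_{d}$, such that $|\ell_{k}|\leq\delta^{-1}$ and every
$a\in\bS_{1/\Lambda}$ equals $\sum_{k}a_{k}\ell_{k}\otimes\ell_{k}$
with some $a_{k}\in[\delta,\delta^{-1}]$.
\end{lemma}

The next lemma finds a large ball on which a convex function is
almost affine. Given a positive definite $Q\in\bS$, introduce the dual
norms
\begin{equation}\label{norms}
|p|_{*}=(Qp,p)^{1/2},\qquad\|x\|=(Q^{-1}x,x)^{1/2}.
\end{equation}

\begin{lemma}\label{flat}
Let $U$ be a convex function on $\bR^{d}$ with $U(0)=0$ whose
Legendre transform $v$ is finite. Let $p\in\bR^{d}$, $R>0$, and
$\cE>v(p)$ be such that
$$
|q|_{*}^{2}\leq|p|_{*}^{2}+\cE^{2}/R^{2}\quad\text{whenever}\quad
v(q)\leq2\cE .
$$
Set $x_{*}=R^{2}Qp/\cE$ and $l(x)=(p,x)-v(p)$. Then
$0\leq U(x)-l(x)\leq2\cE$ if $\|x-x_{*}\|\leq R$ or $x=2x_{*}$.
\end{lemma}

\begin{proof}
We have $v\geq0$ and $U\geq l$. It is enough to show that, for the
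points $x$ in question and every $q$,
\begin{equation}\label{flat1}
(q-p,x)-v(q)\leq\cE .
\end{equation}
If $v(q)\leq2\cE$, then for any $\lambda>0$
$$
(q-p,x)\leq\frac{\|x\|^{2}}{2\lambda}+\frac{\lambda}{2}|q|_{*}^{2}-(p,x)
\leq\frac{\|x-\lambda Qp\|^{2}}{2\lambda}+\frac{\lambda\cE^{2}}{2R^{2}}.
$$
Take $\lambda=R^{2}/\cE$ if $\|x-x_{*}\|\leq R$, and
$\lambda=2R^{2}/\cE$ if $x=2x_{*}$. In both cases $(q-p,x)\leq\cE$.

If $v(q)>2\cE$, write $q=p+n(q'-p)$ with $v(q')=2\cE$ and a real
$n>1$. By convexity $v(q)\geq2n\cE-(n-1)v(p)\geq n\cE$. By the first
case $(q-p,x)\leq n\cE$. Hence \eqref{flat1} holds again.
\end{proof}

Let $\cP$ be the set of homogeneous cubic polynomials $P$ on
$\bR^{d}$ such that $D^{2}P(x)$ has eigenvalues of both signs for
every $x\ne0$. This set is open and is invariant under invertible
linear changes of variables.

\begin{lemma}\label{conn}
If $d\geq3$, then $\cP$ is path connected.
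\end{lemma}

\begin{proof}
For $P\in\cP$, the linear space $\{D^{2}P(x):x\in\bR^{d}\}$ meets the
cone of nonnegative matrices only at zero. By separation it is
orthogonal to some positive definite $B$. The path $P(B^{s}x)$,
$0\leq s\leq1/2$, joins $P$ inside $\cP$ to a harmonic cubic.

A harmonic cubic lies outside $\cP$ exactly when its derivative in
some direction vanishes identically. For a fixed direction, such
cubics are the harmonic cubics in $d-1$ variables. They form a
subspace of codimension $d(d+1)/2-1$ in the space of harmonic cubics.
The union over all directions is a closed semialgebraic set of
codimension at least $d(d-1)/2\geq2$, so its complement is path
connected.
\end{proof}

\section{Proof of Theorems \ref{th1} and \ref{th3}}\label{sec est}

In this section we also allow $h=\tau=0$. In that case we put
$\delta_{\tau}=\partial_{t}$ and $F_{h}[w]=F(D^{2}w,t)$, and we assume
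that $F$ is measurable in $t$, that $a^{\alpha}_{k}\geq\delta$, and
that $w$ is continuous and locally of class $W^{1,2}_{d+1}$. The
maximum principle then remains available (see Chapter VII of
\cite{Li}). If $\tau>0$, the variable $t$ runs through multiples of
$\tau$, and $\int_{t}^{t_{1}}$ stands for $\tau$ times the sum over
$[t,t_{1})$. Set $r_{0}=h+\sqrt\tau$.

\begin{theorem}\label{main}
Let Assumption \ref{as1} hold. Let $w(t,x)$, $0\leq t\leq2$,
$x\in\bR^{d}$, be convex in $x$ and satisfy
$$
|w-|x|^{2}|\leq K,\qquad|\delta_{\tau}w+F_{h}[w]|\leq K\quad(t<2).
$$
Let $t_{0}\leq1$ and $|y|\leq1$, and let $p^{0}$ and $p^{1}$ be
subgradients of $w(t_{0},\cdot)$ at points $x_{0}$ and $x_{0}+y$. Then
$$
|p^{1}-p^{0}|\leq N(|y|+r_{0})^{\kappa/d},\qquad N=N(d,d_{1},\delta,K).
$$
\end{theorem}

Until this theorem is proved, $N$ denotes constants depending only on
$d,d_{1},\delta,K$. Since $F_{h}[w]\geq0$, after subtracting $Kt$ from
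$w$ and increasing $K$ we may assume that $w$ is nonincreasing in $t$.
After a translation and subtraction of an affine function, we may also
assume that $x_{0}=0$ and that $U:=w(t_{0},\cdot)$ vanishes at the
origin. Then $|p^{0}|,|p^{1}|\leq N$. So we may suppose that
$N_{1}r_{0}\leq1$, where the constant
$N_{1}=N_{1}(d,d_{1},\delta,K)$ is chosen below. Take
$\eta\in(0,1]$ with $\eta\geq N_{1}r_{0}$.

Let $v\geq0$ be the Legendre transform of $U$. It is finite, and
$S=\{v\leq1\}$ is a compact subset of $B_{N}$. Put
$\theta=\delta^{4}/(d^{2}d_{1})$. For a probability measure $\mu$ on
$S$ with covariance matrix $\Sigma$ define
$$
s=\tr\Sigma,\quad M=\Sigma+\theta sI,\quad
E=\Big(\int v^{2}\,d\mu+\eta^{2}s\Big)^{1/2},\quad
J(\mu)=E^{-2\kappa}\det M ,
$$
with $J(\mu)=0$ if $s=0$. By \eqref{ell} and the choice of $\theta$,
\begin{equation}\label{M}
\theta sI\leq M\leq2sI,\qquad F(M,t)\leq2F(\Sigma,t).
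\end{equation}

\begin{lemma}\label{J}
If $N_{1}$ is large enough, then $J(\mu)\leq N$ for all $\mu$.
\end{lemma}

\begin{proof}
Since $J\leq2^{d}\eta^{-2\kappa}s^{d-\kappa}$, the functional $J$ is
weakly continuous. Let $\mu$ be a maximizer. We suppose that $J(\mu)$
exceeds a sufficiently large constant $N$ and derive a contradiction.

{\em Step 1. The first variation.} Let $\bar p$ be the mean of $\mu$
and set
$$
Q=M^{-1}+(\theta\tr M^{-1}-\kappa\eta^{2}E^{-2})I .
$$
We have $\eta^{2}E^{-2}I\leq s^{-1}I\leq2M^{-1}$. Therefore $Q$ is
positive definite and
\begin{equation}\label{Q}
N^{-1}sI\leq Q^{-1}\leq2M\leq4sI .
\end{equation}
With the norms \eqref{norms} put
$$
\Theta(p)=|p-\bar p|_{*}^{2}-\kappa v^{2}(p)/E^{2}.
$$
Replace $\mu$ with $(1-\varepsilon)\mu$ plus mass $\varepsilon$ at a
point $p\in S$. The derivative of $\Sigma$ at $\varepsilon=0$ is
$(p-\bar p)\otimes(p-\bar p)-\Sigma$, so that of $\ln J$ is
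$\Theta(p)-\int\Theta\,d\mu$. This derivative is nonpositive.
Consequently
\begin{equation}\label{var}
\Theta(p)=\max_{S}\Theta=\int\Theta\,d\mu\geq-\kappa
\quad\text{for all }p\in\operatorname{supp}\mu .
\end{equation}
Subtracting $(\bar p,x)$ from $w$ only translates $v$ and $\mu$, so we
assume that $\bar p=0$.

{\em Step 2. The scales.} Set
$$
r=E/\sqrt s,\qquad R=E/(2\sqrt\kappa),\qquad E_{p}=E+v(p).
$$
Then $r\geq\eta\geq N_{1}r_{0}$. Since $E\leq N$ and
$J(\mu)E^{2\kappa}\leq(2s)^{d}$, we have
$$
r^{2}/E=E/s\leq NJ(\mu)^{-1/d}.
$$
Thus $r^{2}/E$ and $r$ are as small as we please. For
$p\in\operatorname{supp}\mu$, \eqref{var} and \eqref{Q} give
$v^{2}(p)\leq E^{2}+Nr^{2}$. Also $E=r\sqrt s\leq Nr$. Hence we may
assume that $2E_{p}\leq1$ on $\operatorname{supp}\mu$.

By \eqref{ell} and \eqref{Q}, $s/N\leq F(Q^{-1},t)\leq Ns$. For large
$N_{1}$ we therefore have $\tau F(Q^{-1},t)\leq R^{2}/16$. Since $r$
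is small, there is $t_{1}\in(t_{0},2]$ such that
\begin{equation}\label{T}
R^{2}/16\leq T:=\int_{t_{0}}^{t_{1}}F(Q^{-1},t)\,dt\leq R^{2}/8 ,
\end{equation}
and $r^{2}/N\leq t_{1}-t_{0}\leq Nr^{2}$. For large $N_{1}$ and
$J(\mu)$ it follows that
\begin{equation}\label{small}
K(t_{1}-t_{0})\leq E,\qquad h^{2}\leq\delta(t_{1}-t_{0}),\qquad
h\|\ell_{k}\|\leq R/4 .
\end{equation}
The remaining steps involve absolute constants only.

{\em Step 3. Affine minorants at time $t_{1}$.} We claim that for each
$p\in\operatorname{supp}\mu$ there is a $q$ such that
\begin{equation}\label{minor}
|q-p|_{*}\leq12E_{p}/R,\qquad
w(t_{1},x)\geq(q,x)-23E_{p}\quad\text{for all }x.
\end{equation}
By \eqref{var} and the inequality $2E_{p}\leq1$, Lemma \ref{flat}
applies with $\cE=E_{p}$. Take $x_{*}$ and $l$ from that lemma and set
$$
z=w-l,\qquad\varrho(x)=\|x-x_{*}\|/R,\qquad m=2E_{p}-z(t_{1},x_{*}).
$$
Since $w$ is nonincreasing in time, $z(t,x)\leq2E_{p}$ for
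$t\geq t_{0}$ if $\varrho(x)\leq1$ or $x=2x_{*}$. In particular,
$m\geq0$. By convexity, for $\varrho\leq1$,
$$
z(t_{1},\cdot)\leq2E_{p}-m+m\varrho\leq2E_{p}-m/2+m\varrho^{2}.
$$
The function
$$
\phi(t,x)=2E_{p}-\frac m2+m\varrho^{2}(x)
+\frac{2m}{R^{2}}\int_{t}^{t_{1}}F(Q^{-1},t')\,dt'+K(t_{1}-t)
$$
satisfies $\delta_{\tau}\phi+F_{h}[\phi]=-K$, and
$\phi\geq2E_{p}\geq z$ for $3/4\leq\varrho\leq1$. By the maximum
principle in $\{\varrho<3/4\}$, \eqref{T}, and \eqref{small},
$$
0\leq z(t_{0},x_{*})\leq2E_{p}-m/2+m/4+E .
$$
Hence $m\leq12E_{p}$.

Let $l'$ be an affine function supporting $w(t_{1},\cdot)$ at $x_{*}$,
and let $q$ be its slope. The difference $l'-l$ equals $2E_{p}-m$ at
$x_{*}$. It is at most $2E_{p}$ on $\{\varrho\leq1\}$ and at $2x_{*}$.
Therefore $R|q-p|_{*}\leq m$ and
$$
l'(0)\geq l(0)+2(2E_{p}-m)-2E_{p}\geq-23E_{p}.
$$
This proves \eqref{minor}.

{\em Step 4. The rise of an angle.} Define the seminorm
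$$
\sigma(\xi)=\Big(\int_{t_{0}}^{t_{1}}F(\xi\otimes\xi,t)\,dt\Big)^{1/2}.
$$
Since $\xi\otimes\xi\leq|\xi|_{*}^{2}Q^{-1}$, we have
$\sigma(\xi)\leq\sqrt T|\xi|_{*}$. We claim that
\begin{equation}\label{sig}
\sigma(p-p')\leq250(E_{p}+E_{p'}),\qquad p,p'\in\operatorname{supp}\mu .
\end{equation}
Let $q,q'$ correspond to $p,p'$ as in \eqref{minor}, and put
$$
\xi=(q-q')/2,\quad\zeta=(\xi,x),\quad\sigma=\sigma(\xi),\quad
\bar E=E_{p}+E_{p'} .
$$
Then $w(t_{1},x)\geq(q+q',x)/2+|\zeta|-23\bar E$. Suppose that
$\sigma>0$ and set
$$
b(t)=\int_{t}^{t_{1}}F(\xi\otimes\xi,t')\,dt',\qquad c=\sqrt{26}\,\sigma,
$$
$$
\psi(t,x)=\frac{\zeta^{2}+2b}{c}
-\frac{\zeta^{4}+12b\zeta^{2}+24b^{2}+2\sigma^{2}b}{c^{3}} .
$$
We have $\psi(t_{1},x)\leq|\zeta|$ and
$\psi(t_{0},0)=\sigma/\sqrt{26}$.

By \eqref{ell} and \eqref{small},
$h^{2}(\xi,\ell_{k})^{2}\leq\sigma^{2}$. Hence, with
$F^{\alpha}=\sum_{k}a_{k}^{\alpha}(\xi,\ell_{k})^{2}$,
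$$
L_{h}^{\alpha}\zeta^{2}=2F^{\alpha},\qquad
L_{h}^{\alpha}\zeta^{4}\leq(12\zeta^{2}+2\sigma^{2})F^{\alpha}.
$$
Also $\delta_{\tau}b=-\sup_{\alpha}F^{\alpha}$ and
$\delta_{\tau}(b^{2})\leq b\,\delta_{\tau}b$. Letting $F^{\alpha}$
approach its supremum, we get $\delta_{\tau}\psi+F_{h}[\psi]\geq0$.

The function $\psi$ is bounded above and $w$ grows quadratically. So
the maximum principle in a large ball gives
$$
w(t,x)\geq(q+q',x)/2+\psi(t,x)-23\bar E-K(t_{1}-t).
$$
At $(t_{0},0)$ this yields $\sigma\leq24\sqrt{26}\,\bar E$, which also
holds if $\sigma=0$. Now \eqref{sig} follows from
$$
\sigma(p-p')\leq2\sigma+\sqrt T(|q-p|_{*}+|q'-p'|_{*})
\leq(48\sqrt{26}+12/\sqrt8)\bar E .
$$

{\em Step 5. Averaging.} We have
$2\Sigma=\iint(p-p')\otimes(p-p')\,\mu(dp)\mu(dp')$, and the norm of
$E_{p}$ in $L_{2}(\mu)$ is at most $2E$. By \eqref{Q}, \eqref{M}, the
convexity of $F$, and \eqref{sig},
$$
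T\leq4\int_{t_{0}}^{t_{1}}F(\Sigma,t)\,dt
\leq2\iint\sigma^{2}(p-p')\,\mu(dp)\mu(dp')\leq2\cdot10^{6}E^{2}.
$$
But \eqref{T} gives $T\geq E^{2}/(64\kappa)>10^{7}E^{2}$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $v(p^{0})=0$ and
$$
v(p^{1})=(p^{1},y)-U(y)\leq(p^{1}-p^{0},y)\leq N|y| .
$$
If the right-hand side exceeds $1$, the assertion follows from
$|p^{1}-p^{0}|\leq N$. Otherwise, apply Lemma \ref{J} to the measure
with mass $1/2$ at each of $p^{0}$ and $p^{1}$. For this measure
$\det M\geq(\theta|p^{1}-p^{0}|^{2}/4)^{d}$ and $E\leq N(|y|+\eta)$.
Hence $|p^{1}-p^{0}|\leq N(|y|+\eta)^{\kappa/d}$. It remains to let
$\eta\downarrow N_{1}r_{0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Set $u=g$ for $1\leq t\leq2$. By \eqref{semi}, the function
$w=u+|x|^{2}$ satisfies the hypotheses of Theorem \ref{main} with
$K=K(d,d_{1},\delta)$. Put $H=r_{0}^{\kappa/d-1}$. For $t\leq1$, any
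subgradient $p$ of $w(t,\cdot)$ at $x$, and all $y$, we get
\begin{equation}\label{par}
0\leq w(t,x+y)-w(t,x)-(p,y)\leq NH(r_{0}^{2}+|y|^{2}).
\end{equation}
For $|y|\geq1$ this follows from the boundedness of $u$.

If $\tau\leq h^{2}$, it suffices to take $y=\pm h\ell_{k}$ in
\eqref{par}. If $\tau>h^{2}$ and $t<1$, use \eqref{par} at time
$t+\tau$ and compare $w$ with the resulting paraboloid over one time
step. This gives $w(t,x)-w(t+\tau,x)\leq NH\tau$. Since all second
differences of $w$ are nonnegative,
$$
0\leq\delta\,\Delta_{h,\ell_{k}}w\leq F_{h}[w]\leq K-\delta_{\tau}w\leq NH .
$$
For $t=1$ the estimate follows from Assumption \ref{as2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Assume that $|u|\leq1$. By Lemma \ref{stencil}, equation \eqref{pde}
has the form $\partial_{t}u+F(D^{2}u,t)=0$ considered above, with a
smaller $\delta$. We use two known estimates for linear equations with
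measurable $\bS_{\delta}$-valued coefficients. The first is
$\int_{C_{2}}|D^{2}u|^{\varepsilon}\,dxdt\leq N$ for some
$\varepsilon=\varepsilon(d,\delta)>0$ (see Theorem 2.3 of
\cite{Kr17}). The second is the local maximum principle
$\sup_{C_{3/2}}z\leq N\|z^{+}\|_{L_{\varepsilon}(C_{7/4})}$ for
subsolutions $z\in W^{1,2}_{d+1}(C_{7/4})$ (see Chapter VII of
\cite{Li}).

Since $F$ is subadditive, $z=-\Delta_{s,l}u$ is such a subsolution for
$|l|=1$ and small $s>0$. Letting $s\downarrow0$, we get
$D^{2}u\geq-NI$ in $C_{3/2}$. Hence $|Du|\leq N$ in
$(0,2)\times B_{5/4}$. Take a nonnegative
$\chi\in C_{0}^{\infty}(B_{5/4})$ equal to $1$ on $B_{1}$. For small
$c=c(d,\delta)>0$ the function $w=|x|^{2}+c\chi u$ is convex in $x$.
By the homogeneity of $F$, $|\partial_{t}w+F(D^{2}w,t)|\leq N$. Now
apply Theorem \ref{main} with $h=\tau=0$.
\end{proof}

\section{Steering solutions that are close to cubic forms}
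\label{sec steer}

From here on time runs forward. For continuous functions on $\bR^{d}$
and $j=1,2$ put
$$
\|w\|_{j}=\sup_{x}e^{-j|x|}|w(x)|,\qquad[w]_{j}=\min_{q}\|w-q\|_{j}.
$$
Here and below $q$ denotes a polynomial of degree at most two. We
write $\Gamma_{t}$ for the heat kernel in any dimension.

\begin{definition}
A {\em regime of class $\Lambda$\/} is a function
$$
F(M,t)=\max_{a\in\mathcal A(t)}\tr(aM),\qquad M\in\bS,\quad0\leq t\leq T,
$$
that is piecewise continuous in $t$, where $T\leq\Lambda$ and the sets
$\mathcal A(t)\subset\bS_{1/\Lambda}$ are compact. For
$\|w\|_{2}<\infty$, we denote by $S_{F}w$ the value at time $T$ of the
viscosity solution of $\partial_{t}V=F(D^{2}V,t)$, $V(0,\cdot)=w$,
with at most exponential growth.
\end{definition}

We use the standard existence, comparison, and stability results for
these equations (see \cite{CIL}, \cite{FS}). The operator $S_{F}$ is a
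supremum of averages of translates. Hence it preserves convexity and
commutes with adding affine functions. Also, $S_{F}q-q$ is constant.

Comparison with multiples of $\exp(Nt+j\sqrt{1+|x|^{2}})$ gives
\begin{equation}\label{lip}
\|S_{F}w-S_{F}w'\|_{j}\leq N(d,\Lambda)\|w-w'\|_{j}.
\end{equation}
In the same way, if $V$ has at most exponential growth and is
piecewise of class $C^{1,2}$, then
\begin{equation}\label{res}
\|S_{F}V(0)-V(T)\|_{j}\leq N(d,\Lambda)
\int_{0}^{T}\|\partial_{t}V-F(D^{2}V,t)\|_{j}\,dt .
\end{equation}

Regimes can be concatenated. For $\lambda>0$ and an invertible matrix
$B$,
\begin{equation}\label{conj}
S_{F}(\lambda^{-1}w(B\,\cdot))=\lambda^{-1}(S_{F'}w)(B\,\cdot),\qquad
F'(M,t)=F(B^{*}MB,t),
\end{equation}
and the class of $F'$ depends only on $B$ and the class of $F$.

In the next two lemmas $\cK$ is a compact subset of $\cP$, and all
constants depend only on $d$ and $\cK$. The first lemma says that a
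small perturbation of a cubic can be turned into any other one with an
extremely small error.

\begin{lemma}\label{print}
There is $\theta_{0}>0$ with the following property. Let $P\in\cK$,
and let $q$ be such that $\|w-q-P\|_{1}\leq\theta_{0}$ for some convex
$w$. Let $0<\theta\leq\theta_{0}$ and $R=\theta^{-1/5}$. Let
$\phi_{0},\phi_{1}\in C_{0}^{\infty}(B_{R})$ be bounded by $\theta$
together with their derivatives up to order four. Then for some regime
$F$ of class $2$ with $T=1$
$$
[S_{F}(q+P+\phi_{0})-P-\phi_{1}]_{1}\leq e^{-R/2}.
$$
\end{lemma}

\begin{proof}
Put $H=D^{2}q$. The second differences of $w$ with unit steps are
nonnegative, so
$$
H+D^{2}P(x)\geq-4e^{2}\theta_{0}I\quad\text{for }|x|\leq1 .
$$
For $|x|=1$ the matrix $D^{2}P(x)$ has an eigenvalue less than $-1/N$.
Hence, for small $\theta_{0}$, we have $|H|\geq1/N$, and $H/|H|$ is
within $N\theta_{0}$ of the cone of nonnegative matrices.

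If $H_{0}\geq0$ and $H_{0}\ne0$, the map $(x,s)\to D^{2}P(x)+sH_{0}$ is
injective by the definition of $\cP$. By compactness, for small
$\theta_{0}$,
$$
|D^{2}P(x)+sH|\geq(|x|+|s|)/N .
$$
Thus there are linear maps $X:\bS\to\bR^{d}$ and $Y:\bS\to\bR$, of
norm at most $N$, such that
$$
X(D^{2}P(x)+sH)=x,\qquad Y(D^{2}P(x)+sH)=s .
$$

Put $\varepsilon=\sqrt\theta$ and, for $0\leq t\leq1$,
$$
\psi=(1-t)\phi_{0}+t\phi_{1}+\varepsilon t|x|^{2},\qquad
V=q+P+t(\tr H+\Delta P)+\psi .
$$
Since $\Delta P$ is linear, $D^{2}V=H+D^{2}P+D^{2}\psi$ and
$$
f:=\partial_{t}V-\Delta V=\partial_{t}\psi-\Delta\psi .
$$
The function $f-\varepsilon|x|^{2}+2d\varepsilon t$ vanishes outside
$B_{R}$ and is $O(\theta)$ together with two derivatives in $x$. Set
$$
s=Y(D^{2}V)=1+Y(D^{2}\psi),\qquad
\zeta=\frac{X(D^{2}V)}{s}=\frac{x+X(D^{2}\psi)}{s}.
$$
Then $s=1+O(\varepsilon)$ and $|D\zeta-I|\leq N\varepsilon$. The
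functions $Ds$, $D^{2}s$, $D^{2}\zeta$ vanish outside $B_{R}$ and
satisfy
$$
|Ds|+|D^{2}s|\leq N\theta,\qquad|D^{2}\zeta|\leq N\theta R .
$$
In particular, $\zeta(t,\cdot)$ is a diffeomorphism of $\bR^{d}$.

Define $G$ by $G(t,\zeta(t,x))=f(t,x)/s(t,x)$. For $|\xi|\leq2R$ we
have
\begin{equation}\label{G}
|G(t,\xi)|\leq N\varepsilon R^{2},\qquad|DG(t,\xi)|\leq N\varepsilon R .
\end{equation}
By the chain rule, everywhere
$$
(D\zeta)^{*}D^{2}G\,D\zeta=D^{2}(f/s)-\sum_{i}D_{i}G\,D^{2}\zeta^{i}
=2\varepsilon I+O(\theta+\varepsilon\theta R^{2}).
$$
The error term is $o(\varepsilon)$. Hence $G(t,\cdot)$ is convex for
small $\theta_{0}$.

Now define
$$
F(M,t)=\tr M+\max_{|\xi|\leq2R}
\big[G(t,\xi)Y(M)+(DG(t,\xi),X(M)-\xi Y(M))\big].
$$
By \eqref{G}, the linear functionals in brackets have norm at most
$N\varepsilon R^{2}=N\theta^{1/10}$. So $F$ is a regime of class $2$.

For $M=D^{2}V(t,x)$ the expression in brackets equals
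$$
s\,[G(t,\xi)+(DG(t,\xi),\zeta-\xi)].
$$
By convexity this is at most $sG(t,\zeta)=f$, with equality at
$\xi=\zeta$. Therefore $\partial_{t}V=F(D^{2}V,t)$ for $|x|\leq R$.
For $|x|\geq R$ the two sides differ by at most $N|x|^{2}$. By
\eqref{res},
$$
\|S_{F}V(0)-V(1)\|_{1}\leq NR^{2}e^{-R}\leq e^{-R/2}.
$$
Finally, $V(0)=q+P+\phi_{0}$ and $[V(1)-P-\phi_{1}]_{1}=0$.
\end{proof}

\begin{lemma}\label{stab}
There is $\eta_{0}>0$ such that, if $P\in\cK$, $0<\eta\leq\eta_{0}$,
$w$ is convex, and $[w-P]_{1}\leq\eta$, then for some regime $F$ of
class $2$
$$
[8(S_{F}w)(\cdot/2)-P]_{1}\leq\eta^{5/4}.
$$
\end{lemma}

\begin{proof}
First run the heat equation for unit time. The result is convex and
has the form $q+P+\phi$, where $|D^{k}\phi|\leq N\eta e^{|x|}$ for
$k\leq4$.

Let $r=\frac12\ln(1/\eta)$. Let $\phi_{0}$ be the product of $\phi$
and a standard cut-off function that equals $1$ on $B_{r}$ and is
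supported in $B_{r+1}$. Then $\|\phi-\phi_{0}\|_{2}\leq N\eta^{3/2}$,
and Lemma \ref{print} applies with $\theta=N\eta^{1/2}$ and
$\phi_{1}=0$. Append the regime given by that lemma. By \eqref{lip},
the resulting regime satisfies $[S_{F}w-P]_{2}\leq N\eta^{3/2}$. The
assertion follows, because $8P(x/2)=P(x)$ and
$\|\psi(\cdot/2)\|_{1}=\|\psi\|_{2}$ for every $\psi$.
\end{proof}

Now let $d\geq5$ and write $x=(y,z)$ with $y\in\bR^{d-2}$,
$z\in\bR^{2}$. Let $\omega_{1}=(1,0),\omega_{2},...,\omega_{d-2}$ be
the vertices of a regular polygon inscribed in the unit circle. Choose
disjoint closed discs centered at the $\omega_{i}$, so small that the
origin is interior to the convex hull of any set that has a point in
each disc. In the $i$th disc take a nonzero $g_{i}\in C_{0}^{\infty}$
satisfying the three linear conditions
$D^{2}(\Gamma_{1}*g_{i})(0)=0$. Set
$$
P^{*}(x)=\sum_{i}y_{i}^{2}(\omega_{i},z),\qquad
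W(x)=\sum_{i}y_{i}g_{i}(z).
$$

For $\vartheta\in[0,2\pi]$ let
$$
\Phi_{\vartheta}(M)=\tfrac12(M_{d-1,d-1}\cos\vartheta+M_{dd}\sin\vartheta).
$$
Since the $g_{i}$ have disjoint supports,
$$
f_{\vartheta}:=|\Phi_{\vartheta}(D^{2}W)|
=\sum_{i}|y_{i}|\,|\Phi_{\vartheta}(D^{2}g_{i})| .
$$
Let $P_{\vartheta}$ be the homogeneous cubic term of the Taylor
expansion of $\Gamma_{1}*f_{\vartheta}$ at the origin. It depends
continuously on $\vartheta$.

\begin{lemma}\label{return}
We have $P^{*},P_{\vartheta}\in\cP$. If $0<\nu\leq1/2$ and
$[w-W]_{1}\leq\nu^{2}$, then there exist $\vartheta$ and a regime $F$
of class $2$ such that
$$
[\nu^{-7}(S_{F}w)(\nu^{2}\,\cdot)-P_{\vartheta}]_{1}\leq N\sqrt\nu ,
$$
where $N$ depends only on $W$.
\end{lemma}

\begin{proof}
The function $\Gamma_{1}*|\cdot|$ on $\bR$ is even and has a positive
second derivative. Hence
$$
P_{\vartheta}(x)=\sum_{i}y_{i}^{2}(m_{i},z)+\tilde P(z),
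$$
where $\tilde P$ is a cubic form and $m_{i}$ is a positive multiple of
$\int z\,\Gamma_{1}(z)|\Phi_{\vartheta}(D^{2}g_{i})|\,dz$. A nonzero
operator with constant coefficients cannot annihilate $g_{i}$. So
$m_{i}$ is a positive multiple of a point of the $i$th disc.

If $z\ne0$, the diagonal entries $2(m_{i},z)$ of
$D^{2}P_{\vartheta}(x)$ take both signs. If $z=0$ and $y_{i}\ne0$, the
$i$th diagonal entry vanishes but the $i$th row does not. In both
cases the matrix is indefinite. The same argument applies to $P^{*}$.

Take $q$ with $\|w-q-W\|_{1}\leq\nu^{2}$, and take $\vartheta$ with
$\Phi_{\vartheta}(D^{2}q)=0$. Let
$F(M,t)=\tr M+|\Phi_{\vartheta}(M)|$ for $t\leq\nu$, and
$F(M,t)=\tr M$ for $\nu<t\leq1$. Consider
$$
V(t)=\Gamma_{t}*(q+W)+\int_{0}^{t\wedge\nu}\Gamma_{t-s}*f_{\vartheta}\,ds .
$$
Since $|Df_{\vartheta}|\leq N(1+|x|)$, we have
$\|D^{2}(V(t)-q-W)\|_{1}\leq N\sqrt t$. Thus
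$\|\partial_{t}V-F(D^{2}V,t)\|_{1}\leq N\sqrt\nu$ for $t<\nu$. By
\eqref{lip} and \eqref{res}, at time $\nu$ the solution issuing from
$w$ differs from $V(\nu)$ by at most $N\nu^{3/2}$ in the norm
$\|\cdot\|_{1}$.

After time $\nu$ both functions satisfy the heat equation. By the
choice of the $g_{i}$ we have $D^{3}(\Gamma_{1}*W)(0)=0$. It follows
that
$$
|D^{3}S_{F}w(0)-\nu D^{3}P_{\vartheta}|\leq N\nu^{3/2},\qquad
|D^{4}S_{F}w(x)|\leq Ne^{|x|}.
$$
By Taylor's formula, $\nu^{-7}(S_{F}w)(\nu^{2}x)-P_{\vartheta}(x)$
differs from a polynomial of degree at most two by no more than
$N\sqrt\nu|x|^{3}+N\nu|x|^{4}e^{|x|/4}$.
\end{proof}

\section{Proof of Theorems \ref{th2} and \ref{th4}}\label{sec ex}

Fix $\beta$ with $2/(d-2)<\beta<\gamma$. We first combine the lemmas
of Section \ref{sec steer} into a cycle.

\begin{lemma}\label{cycle}
There exist $\eta\in(0,10^{-3}]$, $\Lambda$, $\rho\in(0,1/2]$, and
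$\lambda$, with $\lambda\geq\rho^{1+\beta}\geq2\rho^{2}$, such that
the following holds. For each convex $w$ with $[w-P^{*}]_{1}\leq\eta$
there is a regime $F$ of class $\Lambda$ with $T=1/2$ for which
$$
[ZS_{F}w-P^{*}]_{1}\leq\eta/2,\qquad\text{where}\quad
Z\phi:=\lambda^{-1}\phi(\rho\,\cdot).
$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the matrix of the cyclic permutation of the $d$
coordinates, and put $P^{\circ}=P^{*}(\Pi^{-1}\cdot)$. By Lemma
\ref{conn} there is a path in $\cP$ from $P_{0}$ to $P^{\circ}$. Let
$\cK$ consist of this path, all the $P_{\vartheta}$, and $P^{*}$. Fix
$\eta=\min(\eta_{0},10^{-3})$, so that $\eta^{5/4}\leq\eta/2$. Fix
$\nu$ so that the bound in Lemma \ref{return} is at most $\eta$.

There is an $n_{0}$ such that every $P_{\vartheta}$ is joined to
$P^{\circ}$ by a chain of $n_{0}$ elements of $\cK$, endpoints
included, in which neighbors are within $\eta/2$ in the norm
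$\|\cdot\|_{1}$.

Take a small $\varepsilon>0$ and perform the following four
operations. Each of them preserves convexity. We always call the
current function $w$.

(a) Apply Lemma \ref{stab} $n$ times with $P=P^{*}$, where $n$ is the
least integer such that $\eta^{(5/4)^{n}}\leq\varepsilon^{2}$. Then
$[w-P^{*}]_{1}\leq\varepsilon^{2}$. Note that
$2^{n}=O(|\ln\varepsilon|^{4})$.

(b) Fix $\chi\in C_{0}^{\infty}(\bR^{d-2})$ equal to $1$ near the
origin, and put $\theta=|\ln\varepsilon|^{-6}$. Use Lemma \ref{print}
with $\phi_{0}=0$ and $\phi_{1}=\theta^{2}\chi(y)W$. Together with
\eqref{lip}, it gives a regime $F$ such that
$$
[S_{F}w-P^{*}-\theta^{2}\chi W]_{1}\leq N\varepsilon^{2}.
$$
Replace $w$ with
$(\varepsilon\theta^{2})^{-1}(S_{F}w)(\varepsilon y,z)$. The function
$W$ is linear in $y$ and $P^{*}$ is quadratic in $y$. Hence the new
function satisfies
$$
[w-W]_{1}\leq N\varepsilon\theta^{-2}
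+\|(1-\chi(\varepsilon y))W\|_{1}\leq\nu^{2}
$$
if $\varepsilon$ is small.

(c) Apply Lemma \ref{return}. Then $[w-P_{\vartheta}]_{1}\leq\eta$ for
some $\vartheta$.

(d) Apply Lemma \ref{stab} once for each element of the chain from
$P_{\vartheta}$ to $P^{\circ}$, and then replace $w$ with
$w(\Pi\,\cdot)$. Then $[w-P^{*}]_{1}\leq\eta/2$.

By \eqref{conj}, the four operations send the initial function $w$ to
$\lambda_{1}^{-1}(S_{F}w)(B\,\cdot)$. Here $F$ is a regime whose class
depends on $\varepsilon$ but not on $w$, and
$$
\lambda_{1}=8^{-n-n_{0}}\nu^{7}\theta^{2}\varepsilon,\qquad
B=2^{-n-n_{0}}\nu^{2}\,
\text{\rm diag}(\varepsilon,...,\varepsilon,1,1)\,\Pi .
$$

Repeat the whole procedure $d$ times. Since $\Pi$ is a cycle of length
$d$, we have $B^{d}=\rho I$ with
$\rho=(2^{-n-n_{0}}\nu^{2})^{d}\varepsilon^{d-2}$. Put
$\lambda=\lambda_{1}^{d}$. As $\varepsilon\downarrow0$,
$$
\rho=\varepsilon^{d-2+o(1)},\qquad\lambda=\varepsilon^{d+o(1)}.
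$$
Since $d/(d-2)<1+\beta<2$, the required inequalities for $\rho$ and
$\lambda$ hold for small $\varepsilon$. Fix such an $\varepsilon$. The
total duration does not depend on $w$, and a linear change of time
makes it equal to $1/2$.
\end{proof}

For $N_{0}>0$ let $\cX$ be the set of convex functions $w$ such that
$$
\|w-(Hx,x)/2-P^{*}\|_{1}\leq\eta
$$
for some $H\in\bS$ with operator norm at most $N_{0}$. By convexity,
$\cX$ is compact in the norm $\|\cdot\|_{2}$.

Call a regime {\em simple\/} if its sets $\mathcal A(t)$ are finite
and piecewise constant in $t$. Represent each of its matrices as in
Lemma \ref{stencil}. Replace each interval of constancy, of length
$T'$ say, with $\lfloor T'/\tau\rfloor$ steps of the scheme
\eqref{eq}, with time reversed and $f^{\alpha}=0$. This defines an
operator $S_{F}^{h,\tau}$ for all small $h,\tau$.

Indeed, for small $\tau$ the map \eqref{fix} is also a contraction in
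the sup norm with weight $\exp(-2\sqrt{1+|x|^{2}})$. Thus
$S_{F}^{h,\tau}$ preserves convexity and satisfies \eqref{lip} for
$j=2$, uniformly in $h,\tau$. The scheme is monotone, stable, and
consistent. By the Barles--Souganidis theorem \cite{BS}, it converges
locally uniformly for bounded uniformly continuous data. Approximation
and \eqref{lip} then give
\begin{equation}\label{conv}
\|S_{F}^{h,\tau}w-S_{F}w\|_{2}\to0\quad\text{as }h,\tau\to0,
\quad\text{if }\|w\|_{1}<\infty .
\end{equation}

\begin{lemma}\label{finite}
For every sufficiently large $N_{0}$ there are $h_{*}\in(0,\rho]$ and
a finite family of simple regimes of class $\Lambda$ with $T=1/2$ that
has the following property. For each $w\in\cX$ the family contains an
$F$ such that, up to affine functions, $ZS_{F}w\in\cX$ and
$ZS_{F}^{h,\tau}w\in\cX$ whenever $h+\sqrt\tau\leq h_{*}$.
\end{lemma}

\begin{proof}
Let $w\in\cX$, with matrix $H$. Lemma \ref{cycle} gives $F$ and $q$
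such that $\|ZS_{F}w-q-P^{*}\|_{1}\leq\eta/2$. On the other hand, by
\eqref{lip},
$$
\|ZS_{F}w-\rho^{2}\lambda^{-1}(Hx,x)/2-\text{const}\|_{1}\leq N,
$$
with $N$ independent of $N_{0}$. Hence
$|D^{2}q|\leq N_{0}/2+N\leq N_{0}$ if $N_{0}$ is large. Since
$\|Z\phi\|_{1}\leq\lambda^{-1}\|\phi\|_{2}$, it follows that
$Z\tilde w\in\cX$, up to an affine function, for every convex
$\tilde w$ with
\begin{equation}\label{tol}
\|\tilde w-S_{F}w\|_{2}\leq\lambda\eta/2 .
\end{equation}

By the stability of viscosity solutions there is a simple regime $F'$
of class $\Lambda$ such that
$\|S_{F'}w-S_{F}w\|_{2}\leq\lambda\eta/6$. By \eqref{lip} and
\eqref{conv}, both $S_{F'}w'$ and $S_{F'}^{h,\tau}w'$ satisfy
\eqref{tol} for all $w'\in\cX$ in a neighborhood of $w$ and all small
$h,\tau$. Finitely many such neighborhoods cover $\cX$.
\end{proof}

Take $\chi\in C_{0}^{\infty}(\bR^{d})$ with
$\|(1-\chi)P^{*}\|_{1}\leq\eta$. Fix $N_{0}$ so large that Lemma
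\ref{finite} holds and
$$
w_{0}=N_{0}|x|^{2}/2+\chi P^{*}
$$
is convex. Then $w_{0}\in\cX$.

For $1\leq s\leq2$ we have $\Delta_{s,e_{1}}P^{*}(\pm se_{d-1})=\pm2s$.
Hence every $w\in\cX$, being convex, satisfies
\begin{equation}\label{low}
\Delta_{s,e_{1}}w(se_{d-1})\geq
\Delta_{s,e_{1}}w(se_{d-1})-\Delta_{s,e_{1}}w(-se_{d-1})
\geq4-8e^{3}\eta\geq1 .
\end{equation}
Only finitely many matrices occur in the family from Lemma
\ref{finite}. Therefore one finite set $A$ serves for all equations
below.

\begin{proof}[Proof of Theorem \ref{th4}]
By Lemma \ref{finite} we can choose regimes $F_{n}$ from the finite
family so that the functions $w_{n+1}=ZS_{F_{n}}w_{n}$ belong to $\cX$
up to affine functions. Put $t_{0}=0$ and
$t_{n+1}=t_{n}+\rho^{2n}/2$. On $[t_{n},t_{n+1})$ use the operator
$F_{n}(M,\rho^{-2n}(t-t_{n}))$. The solution $V$ with $V(0)=w_{0}$ is
defined for $t<t_{\infty}=\lim t_{n}$, and
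$$
V(t_{n},x)=\lambda^{n}w_{n}(\rho^{-n}x).
$$
By \eqref{low} with $s=1$,
$$
[DV(t_{n},\cdot)]_{C^{\gamma}(B_{2\rho^{n}})}
\geq N^{-1}\lambda^{n}\rho^{-n(1+\gamma)}
\geq N^{-1}\rho^{n(\beta-\gamma)}\to\infty .
$$

By comparison, $V-N_{0}|x|^{2}/2$ is bounded. Consider an interval on
which the operator does not depend on $t$, and suppose that $D^{2}V$
is bounded at its left end. Comparison of $V$ with its shifts in time
bounds $\partial_{t}V$ on that interval. Convexity and uniform
ellipticity then bound $D^{2}V$ there. By induction, both are bounded
on each $[0,t_{n}]$. Thus
$$
u(t,x)=2N_{0}^{-1}V((1-t)t_{\infty},x)
$$
has properties (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $\delta$ and $\ell_{k}$ from Lemma \ref{stencil}. Let
$r_{0}=h+\sqrt\tau\leq h_{*}$, and let $n$ be the first integer with
$\rho^{-n}r_{0}>h_{*}$. For $j<n$, use Lemma \ref{finite} to choose
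$F_{j}$ so that
$$
w_{j+1}=ZS_{F_{j}}^{\rho^{-j}h,\,\rho^{-2j}\tau}w_{j}
$$
belongs to $\cX$ up to an affine function.

After scaling back and concatenating, we obtain a solution $V$ of a
scheme with mesh sizes $h,\tau$ and with $V(0)=w_{0}$. At some time
$t'\leq\sum_{j}\rho^{2j}/2<1$ we have
$V(t',x)=\lambda^{n}w_{n}(\rho^{-n}x)$. Continue $V$ up to time $1$
with all coefficients equal to $1$.

Let $h'=\rho^{-n}h$, so that $h'\leq1$, and let $s\in[1,2]$ be a
multiple of $h'$. The quantity $\Delta_{s,e_{1}}w_{n}(se_{d-1})$ is an
average of values of $\Delta_{h',e_{1}}w_{n}$ on $h'\bZ^{d}$. By
\eqref{low}, at some $x\in h\bZ^{d}$,
$$
\Delta_{h,e_{1}}V(t',x)\geq\lambda^{n}\rho^{-2n}
\geq\rho^{n(\beta-1)}\geq(r_{0}/h_{*})^{\beta-1}.
$$

For a constant $c>0$ put $u(t,x)=c(V(1-t,x)-N_{0}|x|^{2}/2)$. This is
the bounded solution of \eqref{eq} with
$$
g=c\chi P^{*},\qquad
f^{\alpha}(t)=cN_{0}\sum_{k}a_{k}^{\alpha}(t)|\ell_{k}|^{2}.
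$$
Assumption \ref{as2} holds for a small $c$ independent of $h$ and
$\tau$. Since $\beta<\gamma<1$, for small $r_{0}$
$$
\Delta_{h,e_{1}}u(1-t',x)\geq c\big((r_{0}/h_{*})^{\beta-1}-N_{0}\big)
\geq r_{0}^{\gamma-1}.
$$
\end{proof}

\section{Comments on the range of the results}

We have found the order of $\gamma_{d}$ but not its value, and we have
made no attempt to optimize $\kappa$. The examples say nothing about
$d\leq4$. Their ellipticity constant and stencil depend on $\gamma$.
Thus they do not exclude a better exponent for a fixed $\delta$, or
for the stencil consisting of the basis vectors alone.

The proof of Theorem \ref{main} uses the free term and the terminal
data only through semiconvexity and boundedness. It therefore applies
with lower order terms whenever these terms and the solution are
known to be bounded and the solution is known to be semiconvex in all
directions. The homogeneity of the main part is used in Steps 3 and 4
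of the proof of Lemma \ref{J}. We make no claim of an estimate for the
normalized equations of \cite{Kr07}, in which the coefficient of the
time difference may depend on $\alpha$ and may vanish.

\end{document}
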